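# Channel Capacity Is the Randomness Cost of Privacy Amplification in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shuffle model assumes a uniformly random permutation of the $n$ reports, which consumes about $n\log n$ nats of secret randomness. This paper determines how much randomness is needed. We consider the single-message model with a fixed $\varepsilon_0$-locally differentially private randomizer on finite alphabets. The shuffler chooses its permutation independently of the messages, and the adversary is computationally unbounded and knows the other users' inputs. The threshold is $nC$, where $C>0$ is the Shannon capacity of the randomizer.

For mutual information, we obtain the whole asymptotic trade-off. With $r$ nats of entropy per user, the least worst-case leakage about a user's input tends to $(C-r)_+$. The least leakage about the position of a user's message is $((1-r/C)_++o(1))\log n$.

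For differential privacy with $\log n\ll\log(1/\delta)\ll n$, the shortest seed that retains the $\varepsilon$ of the uniform shuffler, at the cost of a factor two in $\delta$, has length $nC+(1+o(1))\sqrt{2nV\log(1/\delta)}$. Here $V$ is the maximal dispersion of the randomizer. For $r<C$ and vanishing $\delta$, the best $\varepsilon$ is of order $\sqrt{C-r}$. Finally, we give a polynomial-time shuffler that attains the rate $C$ for all $\varepsilon_0$-locally private randomizers of capacity at most $C$ simultaneously.

## I. Introduction

In the shuffle model, each user randomizes an input locally, and a shuffler permutes the reports before they are released [2]–[5]. For a fixed local randomizer, this turns a constant local privacy parameter into a central parameter of order $\sqrt{\log(1/\delta)/n}$ [4]–[6].

Su, Cheng and Wang [1] studied the same effect through mutual information. Let $\boldsymbol X=(X_1,\dots,X_n)$ be the inputs, $\boldsymbol Z$ the shuffled reports, and $K_i$ the position of user $i$'s report. For an $\varepsilon_0$-locally private randomizer they proved
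$$
I(K_i;\boldsymbol Z\mid\boldsymbol X)\le 2\varepsilon_0,\qquad
I(X_i;\boldsymbol Z\mid \boldsymbol X_{-i})\le \frac{e^{\varepsilon_0}-1}{2n}+O(n^{-3/2}).
$$

These guarantees assume a uniform secret permutation, whose entropy is $\log n!$. A real shuffler may expand a short seed, or may lose part of its secret to traffic analysis. We therefore ask how much secret randomness the guarantees require, and what remains of them when less is available.

The first bound above suggests that most of the entropy is unused, since the output reveals only a bounded amount about each position. On the other hand, an adversary who knows the inputs can treat the permuted input vectors as codewords and the local randomizer as a noisy channel. If there are too few codewords, the adversary can decode. We show that these two effects balance exactly at the capacity $C$ of the randomizer.

Table I summarizes the results. Logarithms are natural unless a base is shown, and $(a)_+=\max\{a,0\}$.

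**Table I. The best shuffler with $r$ nats of randomness per user, for a fixed randomizer as $n\to\infty$.**

| Quantity | $r<C$ | $r>C$ |
|---|---|---|
| Input leakage | $C-r+o(1)$ (Theorem 4) | at most the uniform shuffler's, plus $e^{-\Omega(n)}$ (Theorem 3) |
| Position leakage | $(1-r/C+o(1))\log n$ (Theorem 4) | at most $2\varepsilon_0+o(1)$ (Theorem 3) |
| Differential privacy | $\varepsilon=\Theta(\sqrt{C-r})$ as $\delta\to0$ (Theorem 6) | the uniform shuffler's, with $e^{-\Omega(n)}$ added to $\delta$ (Theorem 3) |

The contributions are as follows.

1. We determine the asymptotic trade-off between the shuffler's entropy and both leakage measures of [1]. The main step is a non-asymptotic re-identification theorem. Against any shuffler of entropy $rn$, lists of constant size locate almost a $1-r/C$ fraction of the users.
2. For differential privacy with $\log n\ll\log(1/\delta)\ll n$, we determine the optimal seed length to second order. Below capacity, we determine the best $\varepsilon$ up to a factor depending only on the randomizer. For binary randomized response this factor tends to one as $\varepsilon_0\to0$.
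3. We construct a polynomial-time shuffler with seed length $nC+O(\sqrt{n\log n\,\log(n/\delta)})$, for $\delta\ge e^{-n}$. Its output is within total variation $\delta$ of the uniform shuffler's on every dataset. It depends on the randomizer only through $\varepsilon_0$ and a bound on $C$.

Section II gives background. Section III treats mutual information, Section IV treats differential privacy, and Section V presents the explicit shuffler. Sections VI and VII contain a discussion and the conclusion. Three supporting lemmas are proved in the appendices.

## II. Background

### A. Shufflers and Differential Privacy

Let $\mathbb X$ and $\mathbb Y$ be finite alphabets. User $i$ holds $X_i\in\mathbb X$ and sends $Y_i\sim\mathcal R_{X_i}$, using independent local randomness. Throughout, the randomizer $\mathcal R$ satisfies $\varepsilon_0$-local differential privacy (LDP):
$$
\mathcal R_x(y)\le e^{\varepsilon_0}\mathcal R_{x'}(y)\qquad\text{for all }x,x',y.
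$$
We discard outputs that never occur, so every $\mathcal R_x(y)$ is positive. Any two mixtures of the distributions $\mathcal R_x$ are also within a factor $e^{\varepsilon_0}$ of each other.

**Definition 1.** A *shuffler* is a public distribution $\mu$ on the permutations of $[n]$. It draws $\sigma\sim\mu$ independently of $(\boldsymbol X,\boldsymbol Y)$ and releases $\boldsymbol Z=(Y_{\sigma(j)})_{j\in[n]}$. We write $K_i=\sigma^{-1}(i)$. The shuffler has *seed length* $s$ if $\sigma$ is a function of a uniform random variable with at most $e^s$ values.

Seed length $s$ implies $H(\sigma)\le s$. Independence from the messages is the natural requirement when the shuffler handles ciphertexts.

**Definition 2.** A shuffler is *$(\varepsilon,\delta)$-DP* if, for all datasets $\boldsymbol x,\boldsymbol x'$ differing in one coordinate and all events $E$,
$$
\Pr[\boldsymbol Z\in E\mid\boldsymbol x]\le e^\varepsilon\Pr[\boldsymbol Z\in E\mid\boldsymbol x']+\delta .
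$$

Every shuffler is $(\varepsilon_0,0)$-DP. We use two known properties of the uniform one.

**Fact 1** ([6]). There is $c_0=c_0(\varepsilon_0)$ such that the uniform shuffler is $(c_0\sqrt{\log(2/\delta)/n},\delta)$-DP for all $n$ and all $\delta\in(0,1)$.

The condition on $n$ in [6] can be dropped by enlarging $c_0$, because the stated parameter then exceeds $\varepsilon_0$ whenever the condition fails.

**Fact 2** ([1]). For the uniform shuffler and all $i,k,k',\boldsymbol x,\boldsymbol z$,
$$
\Pr[\boldsymbol Z=\boldsymbol z\mid K_i=k,\boldsymbol x]\le e^{2\varepsilon_0}\Pr[\boldsymbol Z=\boldsymbol z\mid K_i=k',\boldsymbol x].
$$

### B. Leakage and Capacity

Define the *input leakage* and the *position leakage* of a shuffler by
$$
L_X(\mu)=\max_i\sup_{P_{\boldsymbol X}} I(X_i;\boldsymbol Z\mid\boldsymbol X_{-i}),\qquad
L_K(\mu)=\max_i\sup_{P_{\boldsymbol X}}\big(\log n-H(K_i\mid\boldsymbol X,\boldsymbol Z)\big).
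$$
When $K_i$ is uniform, the last expression is the quantity $I(K_i;\boldsymbol Z\mid\boldsymbol X)$ of [1]. For other shufflers it also counts what the adversary knows about $K_i$ in advance. By Fact 2, the uniform shuffler has $L_K\le2\varepsilon_0$.

For a distribution $\pi$ on $\mathbb X$, let $Q_\pi=\sum_x\pi(x)\mathcal R_x$ and
$$
I(\pi)=\sum_x\pi(x)D(\mathcal R_x\Vert Q_\pi),\qquad
V(\pi)=\sum_x\pi(x)\operatorname{Var}_{Y\sim\mathcal R_x}\!\Big[\log\frac{\mathcal R_x(Y)}{Q_\pi(Y)}\Big].
$$
The capacity is $C=\max_\pi I(\pi)$, and we assume $C>0$. For every maximizer $\pi$, we have $D(\mathcal R_x\Vert Q_\pi)\le C$ for all $x$, with equality on the support of $\pi$.

Let $V$ be the largest value of $V(\pi)$ among the maximizers, and fix a maximizer $\pi^*$ attaining it. Write $Q=Q_{\pi^*}$. Then $V>0$, since otherwise $\mathcal R_x=Q$ on the support of $\pi^*$. In asymptotic statements $\mathcal R$ is fixed, and constants may depend on it.

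The following form of the link between DP and mutual information (compare [26]) is proved in Appendix A.

**Lemma 1.** Every $(\varepsilon,\delta)$-DP shuffler satisfies $L_X\le\varepsilon^2/8+\varepsilon_0|\mathbb X|\delta$. In particular, taking $n=1$ gives $C\le\varepsilon_0^2/8$.

**Example 1.** Binary randomized response has $C=\log2-h(1/(1+e^{\varepsilon_0}))$, where $h$ is the binary entropy. At $\varepsilon_0=1$ this is $0.16$ bits per user. A uniform permutation of $10^6$ reports takes $18.5$ bits per user.

### C. Related Work

Recent work has sharpened the constants for the uniform shuffler [7], [8]. Weaker shufflers have been studied in order to reduce communication or trust [9]–[11]. The randomness used by a central curator is studied in [12]. We are not aware of an earlier characterization of the randomness that a shuffler needs.

Several of our tools are classical.

- Lemma 2 is a version of Shannon's bound on key length [13].
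- Lemma 3 is the soft-covering lemma of channel resolvability [14]–[16]. The second-order rate of resolvability was found in [17].
- The lower bound in Theorem 5 adapts the max-information argument of [18].
- Theorem 2 bounds a sum of influences by differentiating in an erasure probability, as in the analysis of codes [19].
- Section V uses the generator of Nisan and Zuckerman [21], with a bound on information in place of their bound on memory.

Database alignment [20] also concerns the recovery of a permutation from noisy records, but under a uniform prior. Here the prior is chosen by the defender.

## III. Analysis of Mutual-Information Leakage

We first prove lower bounds for arbitrary shufflers, and then construct shufflers that meet them. In Sections III-A and III-B, the inputs are i.i.d. with law $\pi^*$, and we ignore inputs outside its support.

### A. A Lower Bound on Input Leakage

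**Lemma 2.** For every shuffler and every set of positions $B\subseteq[n]$,
$$
\sum_{i=1}^n I(X_i;\boldsymbol Z_B\mid\boldsymbol X_{-i})\ge |B|\,C-H(\sigma).
$$

*Proof.* The inputs are independent, so $I(X_i;\boldsymbol Z_B\mid\boldsymbol X_{-i})\ge I(X_i;\boldsymbol Z_B\mid\boldsymbol X_{<i})$. By the chain rule, the sum is at least
$$
I(\boldsymbol X;\boldsymbol Z_B)\ge I(\boldsymbol X;\boldsymbol Z_B\mid\sigma)-H(\sigma).
$$
Given $\sigma$, the vector $\boldsymbol Z_B$ consists of the reports of $|B|$ known users. Hence $I(\boldsymbol X;\boldsymbol Z_B\mid\sigma)=|B|C$. ∎

Taking $B=[n]$ and applying Lemma 1 gives the following.

**Theorem 1.** Every shuffler satisfies $L_X\ge C-H(\sigma)/n$. Every $(\varepsilon,\delta)$-DP shuffler satisfies
$$
H(\sigma)\ge n\big(C-\varepsilon^2/8-\varepsilon_0|\mathbb X|\delta\big).
$$

### B. A Lower Bound on Position Leakage

Leakage about inputs does not by itself imply re-identification. The posterior of $K_i$ might be spread over many positions that all carry the same symbol. The next theorem shows that this cannot account for the leakage in Theorem 1.

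**Theorem 2.** Fix any shuffler and an integer $\ell\ge1$. Let $q_i$ be the largest probability with which a list of at most $\ell$ positions, computed from $(\boldsymbol X_{-i},\boldsymbol Z)$, contains $K_i$. Then
$$
\frac1n\sum_{i=1}^n q_i\;\ge\;1-\frac{H(\sigma)}{nC}-2\gamma,\qquad
\gamma=\Big(\frac{e^{5\varepsilon_0}}{2C\ell}\Big)^{1/3}.
$$

*Proof.* We may assume $\gamma<1$. Fix a user $i$ and a set $B\subseteq[n]$. Let $p_B$ be the posterior of $X_i$ given $(\boldsymbol X_{-i},\boldsymbol Z_B)$, and put
$$
f_i(B)=I(X_i;\boldsymbol Z_B\mid\boldsymbol X_{-i})=\mathbb E\log\frac{p_B(X_i)}{\pi^*(X_i)}. \tag{1}
$$
For $j\in B$, define
$$
G_j=(\boldsymbol X_{-i},\boldsymbol Z_{B\setminus\{j\}}),\qquad w_j=\Pr[K_i=j\mid G_j].
$$
Call $j$ *heavy* if $w_j>\eta:=e^{\varepsilon_0}/\ell$, and *light* otherwise. This classification does not depend on $Z_j$. We use three observations.

(a) Given $K_i=j$, $\boldsymbol X_{-i}$ and any collection of reports at positions other than $j$, the pair $(X_i,Z_j)$ has law $\pi^*(x)\mathcal R_x(y)$. Indeed, $(X_i,Y_i)$ is independent of $(\sigma,\boldsymbol X_{-i},\boldsymbol Y_{-i})$.

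(b) $\Pr[X_i=x\mid G_j]\ge e^{-\varepsilon_0}\pi^*(x)$. This follows from LDP, since $G_j$ depends on $X_i$ only through $Y_i$.

(c) The law of $Z_j$ given $G_j$ is a mixture of the distributions $\mathcal R_x$. To see this, condition further on $\sigma$ and $\boldsymbol X$.

*The heavy positions form a short list.* By (a), (c) and Bayes' rule,
$$
\Pr[K_i=j\mid\boldsymbol X_{-i},\boldsymbol Z_B]=w_j\,\frac{Q(Z_j)}{\Pr[Z_j\mid G_j]}\ge e^{-\varepsilon_0}w_j .
$$
These probabilities sum to at most one, so at most $\ell$ positions are heavy. The set of heavy positions is a function of $(\boldsymbol X_{-i},\boldsymbol Z)$. It therefore contains $K_i$ with probability at most $q_i$.

*Splitting the expectation.* We bound (1) in three cases.

First, condition on $K_i=j\notin B$ and on $(\boldsymbol X_{-i},\boldsymbol Z_B)$. By (a), $X_i$ has law $\pi^*$. The conditional expectation is $-D(\pi^*\Vert p_B)\le0$.

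Second, condition on $K_i=j\in B$ and on a value of $G_j$ for which $j$ is heavy. Then $p_B$ is a distribution on $\mathbb X$ that depends only on $Z_j$. By (a) and Gibbs' inequality, the conditional expectation is at most $I(\pi^*)=C$.

Third, condition on $K_i=j\in B$ and on a value of $G_j$ for which $j$ is light. Let $P$ be the law of $(X_i,Z_j)$ given this value of $G_j$ alone. Let $P_1,P_2$ be its marginals and $J_j=D(P\Vert P_1\times P_2)$. By (a), the conditional expectation equals
$$
\sum_{x,y}\pi^*(x)\mathcal R_x(y)\log\frac{P(x,y)}{P_1(x)P_2(y)}-D(\pi^*\Vert P_1).
$$
By (b) and (c), $\pi^*(x)\mathcal R_x(y)\le e^{2\varepsilon_0}P_1(x)P_2(y)$. Using $\log u\le(u-1)_+$ and Pinsker's inequality, we bound the display by
$$
e^{2\varepsilon_0}\,\mathrm{TV}(P,P_1\times P_2)\le e^{2\varepsilon_0}\sqrt{J_j/2}.
$$

Adding the three cases gives
$$
f_i(B)\le Cq_i+e^{2\varepsilon_0}\sum_{j\in B}\mathbb E\Big[w_j\mathbf 1\{w_j\le\eta\}\sqrt{J_j/2}\Big].
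$$
We have $\sum_{j\in B}\mathbb E[w_j^2\mathbf 1\{w_j\le\eta\}]\le\eta\Pr[K_i\in B]\le\eta$. By the chain rule, $\mathbb EJ_j=f_i(B)-f_i(B\setminus\{j\})$. The Cauchy–Schwarz inequality now yields
$$
f_i(B)\le Cq_i+e^{2\varepsilon_0}\sqrt{\eta\,\Delta_i(B)/2},\qquad
\Delta_i(B):=\sum_{j\in B}\big(f_i(B)-f_i(B\setminus\{j\})\big). \tag{2}
$$

*Choosing $B$ at random.* Let $B$ contain each position independently with probability $b$, and let $F(b)=\mathbb E_bf_i(B)$. The function $f_i$ is increasing, with values in $[0,C]$. Differentiating the polynomial $F$ gives
$$
\mathbb E_b\Delta_i(B)=bF'(b)\le F'(b).
$$
Now draw $b$ uniformly from $[1-\gamma,1]$. Then
$$
\mathbb E\Delta_i(B)\le\frac{F(1)-F(1-\gamma)}{\gamma}\le\frac C\gamma,\qquad \mathbb E|B|\ge(1-\gamma)n .
$$

*Conclusion.* Average (2) over $B$, sum over $i$, and apply Jensen's inequality and Lemma 2:
$$
(1-\gamma)nC-H(\sigma)\le C\sum_iq_i+ne^{2\varepsilon_0}\sqrt{\frac{\eta C}{2\gamma}} .
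$$
By the choice of $\eta$ and $\gamma$, the last term equals $nC\gamma$. ∎

### C. Emulating the Uniform Shuffler

**Definition 3.** A shuffler *$\delta$-emulates* the uniform shuffler if, for every dataset and every user $i$, the laws of $(K_i,\boldsymbol Z)$ under the two shufflers are within total variation $\delta$.

Emulation transfers privacy guarantees. If the uniform shuffler is $(\varepsilon,\delta_0)$-DP, then a $\delta$-emulator is $(\varepsilon,\delta_0+(1+e^\varepsilon)\delta)$-DP.

It also transfers leakage bounds. If $A$ takes $m\ge2$ values, changing the law of $(A,B)$ by $\delta\le1/2$ in total variation changes $H(A\mid B)$ by at most $\delta\log m+h(\delta)$ [23]. Hence a $\delta$-emulator satisfies
$$
|L_X-L_X^{\rm unif}|\le\delta\log|\mathbb X|+h(\delta),\qquad
L_K\le2\varepsilon_0+\delta\log n+h(\delta). \tag{3}
$$

We use the following form of soft covering, proved in Appendix B.

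**Lemma 3.** Let $\mu$ be a shuffler and $\mathcal T$ a finite set. For each $\tau\in\mathcal T$, let $W_\tau(\cdot\mid\sigma)$ and $\nu_\tau$ be distributions on a finite set. Suppose that, for $\sigma\sim\mu$ and $w\sim W_\tau(\cdot\mid\sigma)$,
$$
\Pr\big[W_\tau(w\mid\sigma)>e^k\nu_\tau(w)\big]\le\delta/3\qquad\text{for every }\tau .
$$
Then, for every integer $M\ge9\delta^{-2}\max\{e^k,\log(2|\mathcal T|)\}$, there are permutations $\sigma_1,\dots,\sigma_M$ such that
$$
\mathrm{TV}\Big(\frac1M\sum_{a=1}^MW_\tau(\cdot\mid\sigma_a),\ \mathbb E_\mu W_\tau(\cdot\mid\sigma)\Big)\le\delta\qquad\text{for every }\tau .
$$

**Theorem 3.** Let $\delta\in(0,1/2]$ and $t=\log(3/\delta)$. There is a shuffler that $\delta$-emulates the uniform shuffler and has seed length at most
$$
\max_\pi\Big\{nI(\pi)+\sqrt{2nV(\pi)t}\Big\}+O(t+\log n).
$$
If $t=o(n)$, this is $nC+(1+o(1))\sqrt{2nVt}$. For each $r>C$, seed length $rn$ suffices with $\delta=e^{-\Omega(n)}$.

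*Proof.* Apply Lemma 3 with $\mu$ uniform and $\tau=(i,\boldsymbol x)$. Let $W_\tau(\cdot\mid\sigma)$ be the law of $(K_i,\boldsymbol Z)$ given $\sigma$ and $\boldsymbol x$. Let $\pi$ be the empirical distribution of $\boldsymbol x$. Take $\nu_\tau$ to be the product of the uniform law on $[n]$ and $Q_\pi^{\otimes n}$.

Since $Q_\pi^{\otimes n}$ is invariant under permutations,
$$
\log\frac{W_\tau(K_i,\boldsymbol Z\mid\sigma)}{\nu_\tau(K_i,\boldsymbol Z)}=\log n+\sum_{a=1}^n\log\frac{\mathcal R_{x_a}(Y_a)}{Q_\pi(Y_a)} .
$$
The summands are independent and lie in $[-\varepsilon_0,\varepsilon_0]$. Their sum has mean $nI(\pi)$ and variance $nV(\pi)$. By Bernstein's inequality, the hypothesis of Lemma 3 holds with
$$
k=\log n+\max_\pi\Big\{nI(\pi)+\sqrt{2nV(\pi)t}\Big\}+2\varepsilon_0t .
$$
Since $|\mathcal T|=n|\mathbb X|^n$, we can take $\log M\le k+2t+O(\log n)$.

For the second claim, let $\theta=\sqrt{2t/n}\to0$. The functions $I(\pi)$ and $V(\pi)$ are continuous, so every limit point of maximizers of $I(\pi)+\theta\sqrt{V(\pi)}$ achieves capacity. The maximum is therefore $C+\theta\sqrt V+o(\theta)$. For the last claim, take $t$ to be a small constant multiple of $n$. ∎

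### D. The Exact Trade-off

**Theorem 4.** Fix $r\ge0$. With the infima taken over all shufflers satisfying $H(\sigma)\le rn$,
$$
\lim_{n\to\infty}\inf L_X=(C-r)_+,\qquad
\lim_{n\to\infty}\frac{\inf L_K}{\log n}=\Big(1-\frac rC\Big)_+ .
$$
One sequence of shufflers, of seed length at most $rn$, attains both limits.

*Proof.* *Lower bounds.* Both leakages are nonnegative, and Theorem 1 gives $L_X\ge C-r$. Apply Theorem 2 with $\ell=\lceil\log n\rceil$, so that $\gamma\to0$. Conditioning on whether the best list contains $K_i$ gives
$$
H(K_i\mid\boldsymbol X,\boldsymbol Z)\le\log2+\log\ell+(1-q_i)\log n .
$$
Averaging over $i$ yields $L_K\ge(1-r/C-o(1))\log n$.

*Upper bounds.* For $r=0$, use the identity permutation. Otherwise fix $0<\alpha<\min\{1,r/C\}$ and let $n'=\lfloor\alpha n\rfloor$. Choose one of the $n$ cyclic intervals of length $n'$ uniformly. Inside it, apply the shuffler of Theorem 3 with $\delta=1/n$, and leave all other positions fixed. The seed length is $\log n+n'C+o(n)$, which is at most $rn$ for large $n$.

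Revealing the interval can only increase the two leakages. Each user lies outside it with probability $1-\alpha+o(1)$. In that case the input leakage is at most $C$, and the position leakage is at most $\log n$.

For a user inside the interval, Fact 1, Lemma 1 and (3) show that the input leakage is $o(1)$. They also show that the conditional entropy of the position is at least $\log n'-2\varepsilon_0-o(1)$. Hence
$$
L_X\le(1-\alpha)C+o(1),\qquad L_K\le(1-\alpha+o(1))\log n .
$$
Finally, let $\alpha$ tend to $\min\{1,r/C\}$ sufficiently slowly with $n$. ∎

## IV. Analysis of Differential Privacy

Theorems 1 and 3 show that rate $C$ is also the threshold for $(o(1),o(1))$-DP. This section describes the behavior at and below that threshold.

### A. The Seed Length for Full Amplification

**Theorem 5.** Let $t_n=\log(1/\delta_n)$ satisfy $\log n=o(t_n)$ and $t_n=o(n)$. Let $\varepsilon_n=o((t_n/n)^{1/4})$ be such that the uniform shuffler is $(\varepsilon_n,\delta_n/2)$-DP. Then the least seed length of an $(\varepsilon_n,\delta_n)$-DP shuffler is
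$$
nC+(1+o(1))\sqrt{2nVt_n}.
$$

By Fact 1, the hypothesis covers the smallest $\varepsilon_n$ that the uniform shuffler achieves at $\delta_n/2$.

*Proof.* We drop the subscript $n$. For large $n$ we have $\varepsilon\le1$, so a $(\delta/8)$-emulator is $(\varepsilon,\delta)$-DP. Theorem 3 then gives the upper bound.

For the lower bound, consider an $(\varepsilon,\delta)$-DP shuffler supported on at most $M$ permutations. Increasing $\varepsilon$ if necessary, assume $n^{-1/2}\le\varepsilon\le1$. Let the inputs be i.i.d. with law $\pi^*$. Then $\boldsymbol Z\sim Q^{\otimes n}$, whatever the shuffler. Define
$$
\Psi=\log\frac{\Pr[\boldsymbol Z\mid\boldsymbol X]}{Q^{\otimes n}(\boldsymbol Z)},\qquad
\iota=\sum_{i=1}^n\log\frac{\mathcal R_{X_i}(Y_i)}{Q(Y_i)} .
$$

*A short seed makes $\Psi$ large.* Keep only the true permutation in the mixture $\Pr[\boldsymbol Z\mid\boldsymbol X]$. This gives $\Psi\ge\iota+\log\mu(\sigma)$. The event $\mu(\sigma)\ge1/(2M)$ has probability at least $1/2$ and is independent of $\iota$. Thus, for every $u$,
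$$
\Pr[\Psi\ge u]\ge\tfrac12\Pr[\iota\ge u+\log(2M)]. \tag{4}
$$

*Privacy makes $\Psi$ small.* Let $p_i$ be the posterior of $X_i$ given $(\boldsymbol Z,\boldsymbol X_{<i})$. By Bayes' rule,
$$
e^\Psi=\prod_{i=1}^n\frac{p_i(X_i)}{\pi^*(X_i)} .
$$
Fix $i$ and $\boldsymbol X_{<i}$, and let $W_x$ be the law of $\boldsymbol Z$ given also $X_i=x$. Averaging over $\boldsymbol X_{>i}$ shows that any two of these laws satisfy the $(\varepsilon,\delta)$ inequality. They are also within a factor $e^{\varepsilon_0}$ of each other.

For $E=\{\boldsymbol z:W_x(\boldsymbol z)>e^{2\varepsilon}W_{x'}(\boldsymbol z)\}$, we get $W_x(E)\le e^{-\varepsilon}W_x(E)+\delta$. Hence $W_x(E)\le2\delta/\varepsilon$.

Let $\mathcal B_i$ be the event that $\boldsymbol Z$ lies in such a set for some pair $x,x'$. This event is determined by $(\boldsymbol Z,\boldsymbol X_{<i})$, and
$$
\Pr[\mathcal B_i]\le2e^{\varepsilon_0}|\mathbb X|^2\delta/\varepsilon .
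$$
Outside $\mathcal B_i$, the function $p_i/\pi^*$ has mean one under $\pi^*$, and the ratio of its maximum to its minimum is at most $e^{2\varepsilon}$. Kantorovich's inequality gives
$$
\mathbb E\Big[\frac{p_i(X_i)}{\pi^*(X_i)}\,\Big|\,\boldsymbol Z,\boldsymbol X_{<i}\Big]=\mathbb E_{\pi^*}\Big[\Big(\frac{p_i}{\pi^*}\Big)^2\Big]\le\cosh^2\varepsilon\le e^{\varepsilon^2}.
$$
Taking conditional expectations for $i=n,\dots,1$ yields $\mathbb E[e^\Psi\prod_i\mathbf 1_{\mathcal B_i^c}]\le e^{n\varepsilon^2}$. By Markov's inequality,
$$
\Pr[\Psi\ge n\varepsilon^2+t]\le\delta+\sum_i\Pr[\mathcal B_i]=O(n^{3/2}\delta)=e^{-(1-o(1))t}. \tag{5}
$$

*Conclusion.* The variable $\iota$ is a sum of $n$ bounded i.i.d. terms with mean $C$ and variance $V$. For fixed $\kappa\in(0,1)$, the moderate deviation principle [24, Theorem 3.7.1] gives
$$
\Pr\big[\iota\ge nC+\kappa\sqrt{2nVt}\big]=e^{-(\kappa^2+o(1))t}.
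$$
Comparing this with (4) and (5), we obtain for large $n$
$$
\log(2M)+n\varepsilon^2+t\ge nC+\kappa\sqrt{2nVt}.
$$
Both $n\varepsilon^2$ and $t$ are $o(\sqrt{nt})$. Letting $\kappa\to1$ completes the proof. ∎

### B. Amplification Below Capacity

Let $\varepsilon^*(r)$ be the infimum of those $\varepsilon$ for which some sequence of shufflers with $H(\sigma)\le rn$ is $(\varepsilon,o(1))$-DP.

The interval construction of Theorem 4 is unsuitable here, because it exposes each user with constant probability. We instead hide which users have moved. For $\theta\in(0,1)$, let $\mu_\theta$ be the following shuffler. Each user independently *stays* in place with probability $\theta$. The remaining users form a *pool*, which is permuted uniformly among its own positions. Appendix C proves the following.

**Lemma 4.** Fix $\theta\in(0,1)$ and $r>(1-\theta^2e^{-\varepsilon_0})C$. For large $n$, there is a shuffler of seed length at most $rn$ whose output is within total variation $e^{-\Omega(n)}$ of the output of $\mu_\theta$ on every dataset.

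**Theorem 6.** For $0\le r<C$,
$$
\sqrt{8C}\,\sqrt{1-r/C}\;\le\;\varepsilon^*(r)\;\le\;\varepsilon_0e^{4\varepsilon_0}\sqrt{1-r/C}.
$$
The upper bound is achieved with seed length at most $rn$ and $\delta=e^{-\Omega(n)}$.

*Proof.* The lower bound is Theorem 1. If $e^{\varepsilon_0}(1-r/C)\ge1$, the identity permutation gives the upper bound. Otherwise choose $\theta<1$ slightly larger than $\sqrt{e^{\varepsilon_0}(1-r/C)}$. By Lemma 4, it suffices to analyze $\mu_\theta$.

Consider datasets that differ in user $i$'s input, which is $x$ or $x'$. Condition on the set $J$ of other users in the pool, and on the reports of the other users who stay. These have the same law under both datasets. Moreover, $|J|\ge(1-\theta)n/2$ except with probability $e^{-\Omega(n)}$.

Let $S_x$ be the output law of the uniform shuffler on $J\cup\{i\}$. Let $A_x$ be this law conditioned on user $i$ keeping its position. The output of $\mu_\theta$ on $J\cup\{i\}$ has law
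$$
P_x=\theta A_x+(1-\theta)S_x .
$$
By LDP, $A_x\le e^{\varepsilon_0}A_{x'}$. By Fact 2, $A_{x'}\le e^{2\varepsilon_0}S_{x'}$, and hence $A_{x'}\le e^{2\varepsilon_0}P_{x'}$. By Fact 1, for any fixed $\varepsilon'>0$ and every event $E$,
$$
S_x(E)\le e^{\varepsilon'}S_{x'}(E)+e^{-\Omega(n)} .
$$
Combining these bounds,
$$
\begin{aligned}
P_x(E)&\le e^{\varepsilon'}\big(P_{x'}(E)+\theta(e^{\varepsilon_0}-1)A_{x'}(E)\big)+e^{-\Omega(n)}\\
&\le e^{\varepsilon'}\big(1+\theta e^{2\varepsilon_0}(e^{\varepsilon_0}-1)\big)P_{x'}(E)+e^{-\Omega(n)} .
\end{aligned}
$$
Averaging over the conditioning, $\mu_\theta$ is $(\varepsilon'+\theta\varepsilon_0e^{3\varepsilon_0},e^{-\Omega(n)})$-DP. This is within the claimed bound when $\varepsilon'$ is small and $\theta$ is close to its lower limit. ∎

**Example 2.** For binary randomized response, $8C=\varepsilon_0^2(1+O(\varepsilon_0^2))$ as $\varepsilon_0\to0$. The two bounds then meet:
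$$
\varepsilon^*(r)=(1+O(\varepsilon_0))\,\varepsilon_0\sqrt{1-r/C},\qquad\text{uniformly in }0\le r<C .
$$

## V. An Explicit Shuffler

The shuffler of Theorem 3 is an exponentially long list of permutations, chosen for one randomizer. We now remove both drawbacks. At any stage of a shuffle, the array of reports holds only about $nC$ nats of information about the shuffler's secret. A slightly longer secret can therefore be reused at every stage.

**Fact 3** ([22]). For all $N\ge2m$ and $\delta'>0$, there is a function $\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^m$ with $d=O(\log(N/\delta'))$, computable in time polynomial in $N$ and $\log(1/\delta')$, with the following property. If $U$ takes no value with probability above $2^{-2m}$, and $D$ is uniform and independent of $U$, then $\mathrm{Ext}(U,D)$ is within total variation $\delta'$ of uniform.

**Theorem 7.** Fix $\varepsilon_0>0$ and $0<c\le\varepsilon_0^2/8$. For $n\ge2$ and $\delta\in[e^{-n},1/2]$, there is a shuffler, computable from its seed in time polynomial in $n$, with seed length
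$$
nc+O\big(\sqrt{n\log n\,\log(n/\delta)}\big).
$$
It $\delta$-emulates the uniform shuffler for every $\varepsilon_0$-LDP randomizer of capacity at most $c$, on any finite alphabets. The implied constant depends only on $\varepsilon_0$.

*Proof.* *Construction.* Set
$$
\delta'=\frac{\delta}{4n},\qquad g=\Big\lceil\sqrt{\frac{n\log(n/\delta)}{\log n}}\Big\rceil,\qquad T=\lceil n/g\rceil,\qquad m=\lceil\log_2(n^g/\delta')\rceil,
$$
$$
k=nc+\varepsilon_0\sqrt{2n\log(1/\delta')},\qquad N=2m+\lceil\log_2(ne^k/\delta')\rceil .
$$

The Fisher–Yates algorithm swaps position $a$ with a uniform position in $\{a,\dots,n\}$, for $a=1,\dots,n$. It produces a uniform permutation. Split its steps into $T$ consecutive groups of at most $g$ steps.

Each group has at most $n^g$ possible choices. Reducing a uniform $m$-bit integer modulo this number gives a choice within total variation $\delta'$ of uniform.

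The seed consists of independent uniform strings $U\in\{0,1\}^N$ and $D_1,\dots,D_T\in\{0,1\}^d$. Group $j$ uses the integer $\mathrm{Ext}(U,D_j)$. The seed has $N+Td$ bits, which gives the stated length.

*The array reveals little about $U$.* Fix a randomizer, a dataset and a user $i$, and let $Q$ be the capacity-achieving output law. Define the event
$$
\mathcal G=\Big\{\sum_{a=1}^n\log\frac{\mathcal R_{x_a}(Y_a)}{Q(Y_a)}\le k\Big\}.
$$
Each summand has mean at most $c$ and lies in $[-\varepsilon_0,\varepsilon_0]$. By Hoeffding's inequality, $\Pr[\mathcal G^c]\le\delta'$.

Let $W_j$ consist of the position of user $i$ and the array of reports after $j$ groups. Let $\nu$ be the product of the uniform law on $[n]$ and $Q^{\otimes n}$. Given $(U,D_1,\dots,D_{j-1})$, the permutation applied in the first $j-1$ groups is fixed. Since $Q^{\otimes n}$ is invariant under permutations,
$$
\Pr[U=u,\ W_{j-1}=w,\ \mathcal G]\le2^{-N}ne^k\nu(w).
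$$

Call $w$ *rare* if $\Pr[W_{j-1}=w,\mathcal G]<\delta'\nu(w)$. The event that $\mathcal G$ holds and $W_{j-1}$ is rare has probability at most $\delta'$. For every other $w$,
$$
\Pr[U=u\mid W_{j-1}=w,\mathcal G]\le2^{-N}ne^k/\delta'\le2^{-2m}.
$$
The string $D_j$ is independent of $(U,W_{j-1},\mathcal G)$. By Fact 3, the pair $(\mathrm{Ext}(U,D_j),W_{j-1})$ is within $3\delta'$ of a pair consisting of $W_{j-1}$ and an independent uniform string.

*Combining the groups.* Let $\mathsf M_j$ be the Markov kernel that performs group $j$ with fresh uniform choices. Including the rounding error, we have shown
$$
\mathrm{TV}\big(\mathrm{Law}(W_j),\ \mathrm{Law}(W_{j-1})\mathsf M_j\big)\le4\delta'.
$$
Markov kernels do not increase total variation. Hence $\mathrm{Law}(W_T)$ is within $4T\delta'\le\delta$ of $\mathrm{Law}(W_0)\mathsf M_1\cdots\mathsf M_T$, which is the law of $(K_i,\boldsymbol Z)$ under the uniform shuffler. ∎

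With $c=\varepsilon_0^2/8$, a single shuffler serves every $\varepsilon_0$-LDP randomizer. With $\delta=n^{-2}$, inequality (3) shows that it retains the input bound of [1], and the position bound up to $o(1)$.

## VI. Discussion

*Scope of the lower bounds.* The assumption that $\sigma$ is independent of the messages is essential. A trusted device that reads the messages can sort them and needs no randomness.

The lower bounds also concern unbounded adversaries. By Theorem 1, a shuffler driven by a seed of length $o(n)$ has input leakage $C-o(1)$, the same as with no shuffling. Any amplification it provides in this sense is computational.

*Leaky anonymous channels.* Suppose the adversary also observes a transcript $\Gamma$, such as timing data, where $(\sigma,\Gamma)$ is independent of $(\boldsymbol X,\boldsymbol Y)$. Lemma 2 and Theorem 2 apply conditionally on each value of $\Gamma$, and their bounds are affine in the entropy. They therefore hold with $H(\sigma\mid\Gamma)$ in place of $H(\sigma)$. Any such channel with vanishing input leakage must leave $n(C-o(1))$ nats of uncertainty about the permutation.

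*Several messages per user.* In the split-and-mix protocol [25], each user sends $v\ge2$ uniform additive shares of an input in $\mathbb Z_q$. Given the dataset and the permutation, the output has density at most $q^n$ with respect to the uniform law on $\mathbb Z_q^{nv}$. Lemma 3, applied to permutations of $nv$ messages, shows that $\lceil9\delta^{-2}q^n\rceil$ permutations reproduce the shuffled output within $\delta$.

Conversely, for uniform inputs, $I(\boldsymbol X;\boldsymbol Z)\ge n\log q-H(\sigma)$. If the output reveals at most one nat beyond the sum, then $H(\sigma)\ge(n-1)\log q-1$. The secret must again be about as long as the information that the messages carry about the inputs.

## VII. Conclusion

For a fixed LDP randomizer on finite alphabets and a message-independent shuffler, the secret randomness required for full privacy amplification is $C$ nats per user. At any higher rate, an efficient shuffler reproduces the uniform shuffler's output up to negligible error. At a lower rate $r$, the input leakage is at least $C-r$, and almost a $1-r/C$ fraction of users can be located within short lists. Both bounds are asymptotically attained.

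Two questions remain open.

- **The exact curve $\varepsilon^*(r)$.** Theorem 6 determines it up to a factor depending on the randomizer. We do not know the exact curve at a fixed $\varepsilon_0$, even for binary randomized response.
- **The second-order term.** Theorem 5 requires $\delta$ to be smaller than every inverse polynomial, and Theorem 7 loses a factor of order $\sqrt{\log n}$ in the second-order term. It would be useful to settle the case of inverse-polynomial $\delta$, and to attain the optimal term efficiently.

## References

[1] P. Su, H. Cheng, and P. Wang, "Mutual information bounds in the shuffle model," arXiv:2511.15051, 2025.

[2] A. Bittau et al., "Prochlo: Strong privacy for analytics in the crowd," SOSP, 2017.

[3] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," EUROCRYPT, 2019.

[4] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," SODA, 2019.

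[5] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

[6] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," FOCS, 2021.

[7] S. Takagi and S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv:2601.19154, 2026.

[8] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," arXiv:2602.09029, 2026.

[9] S. D. Gordon, J. Katz, M. Liang, and J. Xu, "Spreading the privacy blanket: Differentially oblivious shuffling for differential privacy," ACNS, 2022.

[10] M. Zhou and E. Shi, "The power of the differentially oblivious shuffle in distributed privacy mechanisms," IACR ePrint, 2022.

[11] B. Balle, J. Bell, and A. Gascón, "Amplification by shuffling without shuffling," CCS, 2023.

[12] C. L. Canonne, F. E. Su, and S. P. Vadhan, "The randomness complexity of differential privacy," ITCS, 2025.

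[13] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[14] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[15] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[16] P. Cuff, "Soft covering with high probability," ISIT, 2016.

[17] S. Watanabe and M. Hayashi, "Strong converse and second-order asymptotics of channel resolvability," ISIT, 2014.

[18] R. Rogers, A. Roth, A. Smith, and O. Thakkar, "Max-information, differential privacy, and post-selection hypothesis testing," FOCS, 2016.

[19] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[20] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," ISIT, 2018.

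[21] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, vol. 52, 1996.

[22] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[23] M. A. Alhejji and G. Smith, "A tight uniform continuity bound for equivocation," ISIT, 2020.

[24] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[25] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," FOCS, 2006.

[26] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," CCS, 2016.

## Appendix A. Proof of Lemma 1

Fix $i$ and a value of $\boldsymbol X_{-i}$. Let $\pi$ be the conditional law of $X_i$, and let $W_x$ be the law of $\boldsymbol Z$ when $X_i=x$. For a positive vector $u=(u_x)$, put
$$
\bar u=\sum_x\pi(x)u_x,\qquad \Phi(u)=\sum_x\pi(x)u_x\log(u_x/\bar u).
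$$
The mutual information is $\sum_{\boldsymbol z}\Phi(u(\boldsymbol z))$, where $u_x(\boldsymbol z)=W_x(\boldsymbol z)$.

Suppose first that $\max u\le e^\varepsilon\min u$, and let $\pi_\lambda(x)\propto\pi(x)u_x^\lambda$. Since $\log u$ has range at most $\varepsilon$,
$$
\Phi(u)=\bar u\,D(\pi_1\Vert\pi)=\bar u\int_0^1\lambda\operatorname{Var}_{\pi_\lambda}(\log u)\,d\lambda\le\bar u\,\varepsilon^2/8 .
$$

In general, define $u'_x=\min\{u_x,e^\varepsilon\min u\}$. On the segment from $u'$ to $u$, the ratio of the largest entry to the smallest is at most $e^{\varepsilon_0}$. So on this segment,
$$
\partial\Phi/\partial u_x=\pi(x)\log(u_x/\bar u)\le\pi(x)\varepsilon_0 .
$$
Therefore
$$
\Phi(u)\le\bar u\,\varepsilon^2/8+\varepsilon_0\sum_x\pi(x)(u_x-u'_x).
$$
Finally, $u_x-u'_x\le\sum_{x'}(u_x-e^\varepsilon u_{x'})_+$. By DP, each term on the right sums over $\boldsymbol z$ to at most $\delta$. Summing over $\boldsymbol z$ and averaging over $\boldsymbol X_{-i}$ proves the lemma. ∎

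## Appendix B. Proof of Lemma 3

Draw $\sigma_1,\dots,\sigma_M$ independently from $\mu$. Fix $\tau$ and omit it from the notation. Write $W=W'+W''$, where
$$
W'(w\mid\sigma)=W(w\mid\sigma)\,\mathbf 1\{W(w\mid\sigma)\le e^k\nu(w)\}.
$$

The expected total mass of $W''$ is at most $\delta/3$. Its empirical average is therefore within $2\delta/3$ of its mean in expected $\ell_1$ distance.

For $W'$, the variance bound and the Cauchy–Schwarz inequality bound the same quantity by
$$
\sum_w\sqrt{\frac{\mathbb E\,W'(w\mid\sigma)^2}{M}}\le\sum_w\sqrt{\frac{e^k\nu(w)\,\mathbb E\,W'(w\mid\sigma)}{M}}\le\sqrt{\frac{e^k}{M}}\le\frac\delta3 .
$$
Thus the expected total variation distance is at most $\delta/2$.

Changing one $\sigma_a$ changes this distance by at most $1/M$. By McDiarmid's inequality, it exceeds $\delta$ with probability at most $e^{-M\delta^2/2}<1/|\mathcal T|$. A union bound over $\tau$ completes the proof. ∎

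## Appendix C. Proof of Lemma 4

Fix a dataset $\boldsymbol x$ with empirical distribution $\pi$. Define
$$
\mathcal R'_x=\theta\mathcal R_x+(1-\theta)Q_\pi,\qquad I'(\pi)=\sum_x\pi(x)D(\mathcal R'_x\Vert Q_\pi).
$$
We apply Lemma 3 with $\mu=\mu_\theta$ and $\tau=\boldsymbol x$. Here $W_\tau(\cdot\mid\sigma)$ is the law of $\boldsymbol Z$ given $\sigma$ and $\boldsymbol x$, and $\nu_\tau=\bigotimes_j\mathcal R'_{x_j}$. The log-likelihood ratio is
$$
\xi=\sum_{i=1}^n\log\frac{\mathcal R_{x_i}(Y_i)}{Q_\pi(Y_i)}-\sum_{j=1}^n\log\frac{\mathcal R'_{x_j}(Z_j)}{Q_\pi(Z_j)} .
$$
Every summand lies in $[-\varepsilon_0,\varepsilon_0]$.

*The mean.* We have
$$
\Pr[\sigma(j)=j]=\theta+(1-\theta)\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,1-\theta)}=\theta+\frac{1-\theta^n}{n},
$$
and the other values of $\sigma(j)$ are equally likely. So the law of $Z_j$ is within $O(1/n)$ of $\mathcal R'_{x_j}$ in total variation. Hence $\mathbb E\xi=n(I(\pi)-I'(\pi))+O(1)$.

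Let
$$
\varphi(u)=u\log u-u+1=(u-1)^2\int_0^1\frac{1-\lambda}{1+\lambda(u-1)}\,d\lambda .
$$
For $u\ge e^{-\varepsilon_0}$, comparing the integrands gives $\varphi(1+\theta(u-1))\ge\theta^2e^{-\varepsilon_0}\varphi(u)$. Take $u=\mathcal R_x(y)/Q_\pi(y)$ and average over $\pi\times Q_\pi$. This gives $I'(\pi)\ge\theta^2e^{-\varepsilon_0}I(\pi)$, so
$$
\mathbb E\xi\le n(1-\theta^2e^{-\varepsilon_0})C+O(1).
$$

*Concentration.* Generate a uniform permutation $\rho$ of $[n]$ from the $n$ independent choices of Fisher–Yates. For $j$ in the pool, let $\sigma(j)$ be the first pool element among $\rho(j),\rho^2(j),\dots$. This induced permutation is uniform on the pool, so $\sigma\sim\mu_\theta$.

Changing one Fisher–Yates choice changes $\rho$ at no more than three arguments. The paths from pool elements to their successors use disjoint sets of arguments of $\rho$, so $\sigma$ also changes at no more than three arguments. Changing whether one user stays changes $\sigma$ at no more than two arguments. Changing one report affects two summands of $\xi$.

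Thus $\xi$ is a function of $3n$ independent variables, each of which can change it by at most $6\varepsilon_0$. By McDiarmid's inequality, for each fixed $\beta>0$,
$$
\Pr[\xi>\mathbb E\xi+\beta n]\le e^{-\Omega(n)},
$$
uniformly in $\boldsymbol x$.

*Conclusion.* Lemma 3 applies with $k=n((1-\theta^2e^{-\varepsilon_0})C+2\beta)$ and $\delta=e^{-\beta' n}$, for any sufficiently small $\beta'>0$. It gives
$$
\log M\le k+2\beta' n+O(\log n),
$$
which is at most $rn$ when $\beta$ and $\beta'$ are small. ∎
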